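\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newcommand{\Rhom}{\mathscr{R}_{\mathrm{hom}}}
\newcommand{\Rhet}{\mathscr{R}_{\mathrm{het}}}
\newcommand{\Rtd}{\mathscr{R}_{\mathrm{TD}}}
\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Xc}{\mathcal{X}}
\let\P\relax
\DeclareMathOperator{\P}{\mathsf{P}}
\DeclareMathOperator{\E}{\mathsf{E}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Quantitative Comparison of Superposition Coding Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A superposition code can be built from independent codebooks, following Cover, or from a tree of conditionally independent codebooks, following Bergmans. For two receivers and maximum likelihood decoding, Cover's rate region is known to include Bergmans's, sometimes strictly. This paper proves the inclusion for discrete memoryless broadcast channels with private messages to any number $K$ of receivers, and determines how strict it can be. Over channels with $N$ input letters, the largest factor between the two regions is $(1-o(1))K\psi((\ln N)/K)$ as $N\to\infty$, uniformly in $K$. Here $\psi$ is a universal data processing curve defined by a variational problem, and no coding scheme gains more than $K\psi((\ln N)/K)$ over Bergmans's. The largest factor never exceeds $e\ln N$, and is at least $e\ln N-e$ when $K\ge N-1$. For $K,N\ge2$, it equals $1$ exactly when $K=N=2$, and equals $K$ exactly when $N\ge 2^K$. For $N=\lfloor b^K\rfloor$, it is asymptotic to $K$ exactly when $b\ge1.9305\ldots$.
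\end{abstract}

\section{Introduction}

Superposition coding sends several messages in one signal by giving each message a layer. The layers can be generated in two ways. Cover~\cite{Cover} draws an independent codebook for each message and combines the selected codewords letter by letter. Bergmans~\cite{Bergmans} orders the messages and draws a fresh codebook for each layer around every codeword of the preceding layer. Following Wang, \c{S}a\c{s}o\u{g}lu, Bandemer, and Kim~\cite{WSBK}, we call these schemes \emph{homogeneous} and \emph{heterogeneous}, respectively.

Both schemes achieve the capacity region of degraded broadcast channels. For homogeneous coding, see the construction of Telatar reported in~\cite[App.~A]{XCW}, which extends to any number of receivers. Romero and Varanasi~\cite{RV} place both methods of codebook generation in a common framework of inner bounds. The comparison under optimal decoding is due to Wang et al.~\cite{WSBK}, who build on~\cite{BEK}. Their theorem says that for two receivers, after time sharing, the homogeneous region includes the heterogeneous one. They also show that the inclusion is strict when each receiver has its own noiseless binary link.

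That example has four input letters, and homogeneous coding doubles the sum rate. Its obvious extension to $K$ receivers has $2^K$ letters and gains a factor $K$. This leaves open whether the inclusion holds for all $K$, for which alphabets it can be strict, and how much can be gained with a given alphabet.

We prove the inclusion for all $K$, by a construction that needs no time sharing. We then determine the largest gain with $K$ receivers and $N$ input letters, up to a factor that tends to one as $N\to\infty$, uniformly in $K$. The upper bound holds for the whole capacity region, so Cover's scheme asymptotically attains the largest gain that any code can have over Bergmans's. The answer involves a single function $\psi$. We do not have a closed form for all of $\psi$, but we find its initial slope and its saturation point exactly. It follows that the largest gain with many receivers is $e\ln N-O(1)$, and that about $1.93^K$ letters are necessary and sufficient for a gain of $(1-o(1))K$. We also identify all pairs $(K,N)$ for which the largest gain is exactly $1$ or exactly $K$.

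Section~\ref{sec:regions} describes the two schemes and their rate regions. Section~\ref{sec:main} states and proves the comparison, and Section~\ref{sec:disc} discusses its scope. The appendices contain the converse for the heterogeneous ensemble and two lemmas on point-to-point channels.

Our notation is mostly that of~\cite{EGK}. All alphabets are finite, information is measured in nats, and $h$ is the binary entropy function. We write $U_T=(U_k:k\in T)$, $V_i^j=(V_i,\dots,V_j)$, and $V^j=V_1^j$, and we set $0/0=0$.

\section{Rate Regions for the $K$-Receiver BC}
\label{sec:regions}

Consider a discrete memoryless broadcast channel $p(y_1,\dots,y_K|x)$. At block length $n$, receiver $k$ wants a message $M_k$ that is uniform on a set of size $\lceil e^{nR_k}\rceil$, and the messages are independent. Let $\Cr$ be the capacity region under the average error criterion, and let $C_k=\max_{p(x)}I(X;Y_k)$. The time-division region $\Rtd$ consists of the nonnegative rate tuples with $R_k\le C_k$ for all $k$ and $\sum_kR_k/C_k\le1$.

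The \emph{optimal region} of a random code ensemble is the closure of the set of rate tuples for which the error probability of maximum likelihood decoding, averaged over the ensemble, tends to zero.

\subsection{Homogeneous Superposition Coding}

\emph{Codebook generation:} Let $q$ consist of a product pmf $q(u_1)\cdots q(u_K)$ and a function $x(u_1,\dots,u_K)$. Independently for all $k$ and $m_k$, draw an $n$-sequence $\mathbf u_k(m_k)$ with i.i.d.\ letters from $q(u_k)$.

\emph{Encoding:} Apply $x(\cdot)$ letter by letter to $\mathbf u_1(m_1),\dots,\mathbf u_K(m_K)$.

\emph{Decoding:} Bandemer, El Gamal, and Kim~\cite[Eq.~(1)]{BEK} proved that the optimal region $\Rhom(q)$ is the set of tuples such that, for each $k$, some $S\subseteq[1:K]$ containing $k$ satisfies
\begin{equation}
\sum_{l\in T}R_l\le I(U_T;Y_k|U_{S\setminus T})\qquad\text{for all }T\subseteq S.
\label{eq:hom}
\end{equation}
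Let $\Rhom$ be the closed convex hull of $\bigcup_q\Rhom(q)$. Clearly $\Rhom\subseteq\Cr$.

\subsection{Heterogeneous Superposition Coding}

\emph{Codebook generation:} Fix an order of the messages, say $1,\dots,K$, and a pmf $p(v^K)$ with $V_K=X$. For $k=1,\dots,K$ and every $m^k$, draw an $n$-sequence $\mathbf v_k(m^k)$ by passing $\mathbf v_1(m_1),\dots,\mathbf v_{k-1}(m^{k-1})$ through the memoryless channel $p(v_k|v^{k-1})$. Each draw uses fresh randomness.

\emph{Encoding:} Send $\mathbf v_K(m^K)$.

\emph{Decoding:} The optimal region $\Rhet(p)$ is the set of tuples such that, for each $k$ with $R_k>0$, some $j\ge k$ satisfies
\begin{equation}
R_i+\dots+R_j\le I(V_i^j;Y_k|V^{i-1})\qquad\text{for all }i\in[1:j].
\label{eq:het}
\end{equation}
Achievability is standard. Receiver $k$ decodes $M^j$ by joint typicality, and the packing lemma shows that the $i$th inequality, when strict, controls the event that the first wrong message is the $i$th. The converse is proved in Appendix~\ref{app:ml}.

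Let $\Rhet$ be the closed convex hull of the union of these regions over all orders and pmfs. Taking $V^{k-1}$ constant and $V_k=\dots=V_K=X$ serves receiver $k$ alone at rate $C_k$, so
\begin{equation}
\Rtd\subseteq\Rhet.
\label{eq:td}
\end{equation}
Applying \eqref{eq:het} with $i=1$ to the last receiver of positive rate gives
\begin{equation}
R_1+\dots+R_K\le\max_kC_k\qquad\text{on }\Rhet.
\label{eq:sum}
\end{equation}
For $K=2$, the regions $\Rhom$ and $\Rhet$ are the closures of the two regions compared in~\cite[Thm.~1]{WSBK}.

\section{Main Result}
\label{sec:main}

Let $\Gamma(K,N)$ be the smallest $g$ such that $\Rhom\subseteq g\Rhet$ for every channel with $K$ receivers and at most $N$ input letters.

To describe $\Gamma$, let $\Ac$ be the set of all pairs
\[
\bigl(I(U;X),\ I(U;Y)/C\bigr),
\]
where $U\to X\to Y$ is a Markov chain on any finite alphabets and $C>0$ is the capacity of $p(y|x)$. For $t\ge0$, define
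\[
\psi(t)=\sup\{r:(t',r)\in\operatorname{conv}\Ac\text{ for some }t'\le t\}.
\]
Thus $\psi$ is the least concave upper bound on the $F_I$-curves~\cite{PW} of all channels, each divided by its capacity. It is nondecreasing, continuous on $(0,\infty)$, and at most $1$, with $\psi(0)=0$ and $\psi(\ln2)=1$.

\begin{theorem}
\label{thm:main}
Let $K,N\ge2$.
\begin{itemize}
\item[(a)] Every discrete memoryless broadcast channel with $K$ receivers and at most $N$ input letters satisfies
\[
\Rhet\subseteq\Rhom\subseteq\Cr\subseteq K\psi\Bigl(\frac{\ln N}{K}\Bigr)\Rhet.
\]
Moreover, each $\Rhet(p)$ lies in the closure of $\bigcup_q\Rhom(q)$, with no convex hull taken.
\item[(b)] As $N\to\infty$, uniformly in $K$,
\[
\Gamma(K,N)=(1-o(1))\,K\psi\Bigl(\frac{\ln N}{K}\Bigr).
\]
\item[(c)] $\Gamma(K,N)=1$ if and only if $K=N=2$, and $\Gamma(K,N)=K$ if and only if $N\ge2^K$.
\end{itemize}
\end{theorem}

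\begin{theorem}
\label{thm:psi}
We have $\psi(t)\le et$ for all $t\ge0$, and $\psi(t)/t\to e$ as $t\to0$. Moreover, $\psi(t)=1$ if and only if $t\ge h(1/e)$.
\end{theorem}

\begin{corollary}
\label{cor}
For all $K,N\ge2$, we have $\Gamma(K,N)\le e\ln N$. If $K\ge N-1$, then also $\Gamma(K,N)\ge e\ln N-e$. For fixed $b>1$, the ratio $\Gamma(K,\lfloor b^K\rfloor)/K$ tends to $1$ as $K\to\infty$ if and only if $b\ge e^{h(1/e)}=1.9305\ldots$.
\end{corollary}

\subsection{The Inclusion}

We start from the functional representation of a pmf, as in~\cite{XCW,WSBK}. The additional step is to let every layer carry a one-time pad for all later layers.

\begin{proof}[Proof of the first inclusion in Theorem~\ref{thm:main}(a)]
By symmetry, take the order $1,\dots,K$. Suppose first that $p$ has rational values. For a suitable integer $L$, we can then write $V_l=f_l(V^{l-1},Z_l)$ with $Z_1,\dots,Z_K$ independent and uniform on $\mathbb Z_L$. Let $U_{il}$, $1\le i\le l\le K$, be independent and uniform on $\mathbb Z_L$, and put
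\[
U_i=(U_{ii},\dots,U_{iK}),\qquad Z_l=U_{1l}+\dots+U_{ll}\pmod L.
\]
This makes $X=V_K$ a function of the independent variables $U_1,\dots,U_K$, and so defines a homogeneous ensemble $q$.

Let $i\in[1:K+1]$, and let $A\subseteq[1:K]$ contain $[1:i-1]$ but not $i$. Then $V^{i-1}$ is a function of $U_A$. The vector $Z_i^K$ is uniform and independent of $U_A$, since it is $U_i$ plus a function of the other layers. Hence the law of $X$ given $U_A$ is $p(x|V^{i-1})$, and
\begin{equation}
H(Y_k|U_A)=H(Y_k|V^{i-1}).
\label{eq:pad}
\end{equation}

Let $R\in\Rhet(p)$. If $R_k=0$, then \eqref{eq:hom} holds with $S=\{k\}$. Otherwise take $j$ from \eqref{eq:het} and set $S=[1:j]$. For nonempty $T\subseteq S$ with least element $i$, apply \eqref{eq:pad} to $A=S\setminus T$ and to $A=S$. This gives
\[
I(U_T;Y_k|U_{S\setminus T})=H(Y_k|V^{i-1})-H(Y_k|V^j)\ge R_i+\dots+R_j\ge\sum_{l\in T}R_l.
\]
Thus $\Rhet(p)\subseteq\Rhom(q)$.

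For general $p$, let $R\in\Rhet(p)$ and $\epsilon\in(0,1)$. At $(1-\epsilon)R$, every inequality in \eqref{eq:het} with a nonzero left side is strict. So $(1-\epsilon)R\in\Rhet(p')$ for all rational $p'$ close to $p$, and $R$ lies in the closure of $\bigcup_q\Rhom(q)$.
\end{proof}

\subsection{The Upper Bound on the Gain}

Polyanskiy and Wu~\cite{PW} interpret a linear data processing inequality as a comparison with an erasure channel. We use an affine version of this comparison, with a different erasure channel for each receiver.

\begin{proof}[Proof of the last inclusion in Theorem~\ref{thm:main}(a)]
Let $\lambda>0$ and $c\ge0$ satisfy $\psi(t)\le\lambda t+c$ for all $t\ge0$. We show that every $R\in\Cr$ satisfies
\begin{equation}
\sum_kR_k/C_k\le\lambda\ln N+Kc.
\label{eq:outer}
\end{equation}
Since $\psi$ is concave and nondecreasing, the infimum of the right side is $K\psi((\ln N)/K)$. The claim then follows from \eqref{eq:td}.

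Receivers with $C_k=0$ may be discarded, so assume $0<C_1\le\dots\le C_K$. Put $s_k=\min\{1,\lambda C_k\}$. Whenever $(Q,U)\to X\to Y_k$ is a Markov chain,
\begin{equation}
I(U;Y_k|Q)\le s_kI(U;X|Q)+cC_k.
\label{eq:affine}
\end{equation}
This is the data processing inequality if $s_k=1$. Otherwise it follows from the definition of $\psi$, applied for each value of $Q$.

Fix a code with channel input $X^n$. Let $J$ contain each element of $[1:n]$ independently with probability $s$, and define
\[
G_k(s)=\E_J H(X_J|M^k),\qquad k=0,\dots,K,
\]
where the entropy is computed for each fixed $J$. We have $G_k(0)=0$, and the derivative
\[
G_k'(s)=\sum_{i=1}^n\E_JH(X_i|X_{J\setminus\{i\}},M^k)
\]
is nonincreasing in $s$. Hence $G_k(s)/s$ is nonincreasing, which is a form of Han's inequality~\cite{Han}.

Fix $k$, and let $Y^n$ be the output at receiver $k$. Let $Z^n$ be obtained from $X^n$ by independent erasures of probability $1-s_k$. With $Q_i=(M^{k-1},Y^{i-1},Z_{i+1}^n)$, replacing one output at a time gives
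\begin{align*}
I(M_k;Y^n|M^{k-1})-I(M_k;Z^n|M^{k-1})
&=\sum_{i=1}^n\bigl[I(M_k;Y_i|Q_i)-I(M_k;Z_i|Q_i)\bigr]\\
&=\sum_{i=1}^n\bigl[I(M_k;Y_i|Q_i)-s_kI(M_k;X_i|Q_i)\bigr]\le ncC_k,
\end{align*}
by \eqref{eq:affine}. Also $I(M_k;Z^n|M^{k-1})=G_{k-1}(s_k)-G_k(s_k)\ge0$ and $1/C_k\le\lambda/s_k$. For a sequence of reliable codes, Fano's inequality therefore yields
\[
n\sum_k\frac{R_k}{C_k}\le\lambda\sum_k\frac{G_{k-1}(s_k)-G_k(s_k)}{s_k}+nKc+o(n).
\]
Since $s_k\le s_{k+1}$, we have $G_k(s_{k+1})/s_{k+1}\le G_k(s_k)/s_k$. The sum on the right is thus at most $G_0(s_1)/s_1\le n\ln N$, which proves \eqref{eq:outer}.
\end{proof}

\subsection{The Function $\psi$}

The next two lemmas are proved in Appendices~\ref{app:eta} and~\ref{app:stab}. In both, $C$ is the capacity of $p(y|x)$.

\begin{lemma}
\label{lem:eta}
Every Markov chain $U\to X\to Y$ satisfies $I(U;Y)\le eC\,I(U;X)$.
\end{lemma}

\begin{lemma}
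\label{lem:stab}
Consider a sequence of Markov chains $U\to X\to Y$, whose channels and alphabets may vary, such that $I(U;X)$ is bounded and $I(U;Y)/C\to1$.
\begin{itemize}
\item[(i)] $\liminf I(U;X)\ge h(1/e)$.
\item[(ii)] If the alphabet of $X$ is fixed, there are sets $A$ and $B$, varying along the sequence, such that $\P(\{X\in A\}\triangle\{U\in B\})\to0$ and $\P\{X\in A\}$ is eventually bounded away from $0$ and $1$.
\end{itemize}
\end{lemma}

Lemma~\ref{lem:stab} is a robust counterpart of the fact that, when $C>0$, no letter has probability above $1-1/e$ under a capacity-achieving input. That fact was conjectured by Majani and Rumsey; see~\cite{Liang,SF}.

\begin{proof}[Proof of Theorem~\ref{thm:psi}]
Lemma~\ref{lem:eta} gives $\psi(t)\le et$.

For lower bounds, let $W_\delta$ be the Z-channel that maps $0$ to $0$, and maps $1$ to $1$ with probability $\delta$. Uniformly in $a\in[0,1]$,
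\begin{equation}
h(a\delta)-ah(\delta)=\delta a\ln(1/a)+O(\delta^2).
\label{eq:expand}
\end{equation}
So $W_\delta$ has capacity $C=\delta/e+O(\delta^2)$. Let $U\sim\mathrm{Bern}(a)$, pass $U$ through $W_\theta$ to get $X$, and pass $X$ through $W_\delta$ to get $Y$. By \eqref{eq:expand},
\begin{equation}
\lim_{\delta\to0}I(U;Y)/C=e\,a\theta\ln(1/a),
\label{eq:z}
\end{equation}
and hence
\begin{equation}
\psi\bigl(h(a\theta)-ah(\theta)\bigr)\ge e\,a\theta\ln(1/a).
\label{eq:psilow}
\end{equation}
Letting $\theta\to0$ with $a\in(0,1)$ fixed and using \eqref{eq:expand} again shows that $\psi(t)/t\to e$. Taking $\theta=1$ and $a=1/e$ shows that $\psi(h(1/e))=1$.

Finally, suppose that $\psi(t)=1$ and $t<\tau<h(1/e)$. For every $\epsilon>0$, some convex combination of points of $\Ac$ has first coordinate at most $t$ and second coordinate at least $1-\epsilon$. The points with first coordinate at most $\tau$ have total weight at least $1-t/\tau$. One of them therefore has second coordinate at least $1-\epsilon/(1-t/\tau)$. As $\epsilon\to0$, this contradicts Lemma~\ref{lem:stab}(i).
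\end{proof}

\subsection{Channels with a Large Gain}

Let $\Lambda(K,N)$ be the supremum of $\sum_kI(U_k;Y_k)/C_k$ over all $K$-receiver channels with at most $N$ input letters and all homogeneous ensembles. We allow $N$ to be real. Then
\begin{equation}
\Gamma(K,N)\ge\Lambda(K,N).
\label{eq:lambda}
\end{equation}
Indeed, erasing $Y_k$ independently with a fixed probability multiplies $I(U_k;Y_k)$ and $C_k$ by the same factor. We may thus assume that all nonzero $C_k$ are equal. The tuple $(I(U_k;Y_k))_k$ lies in $\Rhom$, and comparing its sum with \eqref{eq:sum} proves \eqref{eq:lambda}.

The function $\Lambda$ is nondecreasing in both arguments. Placing two channels side by side, with disjoint sets of receivers, gives
\begin{equation}
\Lambda(K+K',NN')\ge\Lambda(K,N)+\Lambda(K',N').
\label{eq:product}
\end{equation}
Since $\Lambda(1,2)=1$, and $\Gamma\le K$ by Theorem~\ref{thm:main}(a), it follows that
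\begin{equation}
\Gamma(K,N)=K\qquad\text{if }N\ge2^K.
\label{eq:parallel}
\end{equation}
For smaller alphabets, we use a lossy source code across the receivers as the input alphabet.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The upper bound follows from part (a). For the lower bound, fix a chain $U\to X\to Y$ with capacity $C$ and associated point $(t,r)\in\Ac$, and fix $\epsilon>0$. Let $U_1,\dots,U_K$ be i.i.d.\ copies of $U$.

Apply the covering lemma~\cite[Ch.~3]{EGK} with block length $K$. For small $\delta>0$ and all large $K$, it gives a set of at most $e^{K(t+\epsilon)}$ words in $\Xc^K$, and a map $U^K\mapsto X^K$ into this set, such that $(U^K,X^K)$ is $\delta$-typical for $p(u,x)$ with probability at least $1-\delta$. Take this set as the input alphabet of a broadcast channel in which receiver $k$ observes the $k$th letter through $p(y|x)$. Then $C_k\le C$.

The average over $k$ of the laws of $(U_k,X_k)$ is the expected joint type, so it is within $3\delta$ of $p(u,x)$ in $\ell_1$. For fixed $p(u)$, the quantity $I(U;Y)$ is convex and continuous in $p(x|u)$. For small enough $\delta$ we thus get $\sum_kI(U_k;Y_k)\ge KC(r-\epsilon)$. Hence
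\[
\Lambda(K,e^{K(t+\epsilon)})\ge K(r-\epsilon)\qquad\text{for all large }K.
\]
Dividing the receivers into groups and using \eqref{eq:product} extends this statement to all $(t,r)\in\operatorname{conv}\Ac$. By continuity of $\psi$,
\begin{equation}
\liminf_{K\to\infty}\Lambda(K,e^{K\tau})/K\ge\psi(\tau)\qquad\text{for every }\tau>0.
\label{eq:cover}
\end{equation}

To prove uniformity, take any sequence of pairs $(K,N)$ with $N\to\infty$. Pairs with $N\ge2^K$ are covered by \eqref{eq:parallel}. Passing to a subsequence, we may therefore assume that $K\to\infty$ and $(\ln N)/K\to t\in[0,\ln2]$.
\begin{itemize}
\item If $t>0$, apply \eqref{eq:lambda} and \eqref{eq:cover} with $\tau<t$, and let $\tau\to t$.
\item If $t=0$, fix $\tau>0$ and put $K'=\lfloor(\ln N)/\tau\rfloor$. Eventually $K'\le K$, so
\[
\Gamma(K,N)\ge\Lambda(K',e^{K'\tau})\ge\bigl(\psi(\tau)/\tau-o(1)\bigr)\ln N.
\]
By Theorem~\ref{thm:psi}, $\psi(\tau)/\tau\to e$ as $\tau\to0$, while $K\psi((\ln N)/K)\le e\ln N$.
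\end{itemize}
In both cases the ratio of $\Gamma(K,N)$ to $K\psi((\ln N)/K)$ tends to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first and last claims follow from Theorem~\ref{thm:main}(a),(b) and Theorem~\ref{thm:psi}. For the second, take independent $U_k\sim\mathrm{Bern}(1/(N-k+1))$, $k\in[1:N-1]$. Let $X$ be the first $k$ with $U_k=1$, or $N$ if there is none. Then $X$ is uniform on $[1:N]$. Let receiver $k$ observe $\mathbf 1\{X=k\}$ through $W_\delta$. Formula \eqref{eq:z} applies with $a=1/(N-k+1)$ and $a\theta=1/N$, so
\begin{equation}
\Lambda(N-1,N)\ge\frac eN\ln N!\ge e\ln N-e.
\label{eq:first}
\end{equation}
Now use \eqref{eq:lambda} and the monotonicity of $\Lambda$.
\end{proof}

\subsection{The Extreme Values of the Gain}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
For the first statement there are three cases.
\begin{itemize}
\item If $N\ge3$, then \eqref{eq:lambda} and \eqref{eq:first} give $\Gamma(K,N)\ge\Lambda(2,3)\ge(e/3)\ln6>1$.

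\item If $N=2$ and $K\ge3$, we adapt randomized time division~\cite{HP,NEG}. Let receivers 1 and 3 observe $X\in\{0,1\}$ through $W_{1/2}$, let receiver 2 observe $1-X$ through $W_{1/2}$, and let all other outputs be constant. The channel $W_{1/2}$ attains its capacity $C$ with input $\mathrm{Bern}(2/5)$. Take $U_1\sim\mathrm{Bern}(2/5)$, $U_2\sim\mathrm{Bern}(3/5)$, $U_3$ uniform on $\{1,2\}$, and $X=U_{U_3}$. With $S=\{k,3\}$ for $k\le3$, \eqref{eq:hom} admits
\[
R_1=R_2=C/2,\qquad R_3=I(U_3;Y_1)=I(U_3;Y_2)>0,
\]
and zero rates elsewhere. This tuple violates \eqref{eq:sum}.

\item If $K=N=2$, let $R\in\Rhom(q)$. Suppose that some receiver, say receiver 2, satisfies \eqref{eq:hom} with $S=\{1,2\}$. Then each receiver's set has the form $[1:j]$, and \eqref{eq:hom} implies \eqref{eq:het} for $(V_1,V_2)=(U_1,X)$. Otherwise $R_k\le I(U_k;Y_k)$ for $k=1,2$. Geng, Jog, Nair, and Wang~\cite{GJNW} proved that for binary $X$ and any chain $(U_1,U_2)\to X\to(Y_1,Y_2)$,
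\[
I(U_1;Y_1)+I(U_2;Y_2)-I(U_1;U_2)\le\max\{I(X;Y_1),I(X;Y_2)\}.
\]
Applying this after equalizing the nonzero capacities by erasures gives $R_1/C_1+R_2/C_2\le1$. So $R\in\Rhet$ by \eqref{eq:td}.
\end{itemize}

For the second statement, sufficiency is \eqref{eq:parallel}. Suppose that $\Gamma(K,N)=K$. By \eqref{eq:td}, there is a sequence of channels on $[1:N]$, ensembles $q$, and tuples $R\in\Rhom(q)$ with $\sum_kR_k/C_k\to K$. Hence $R_k/C_k\to1$ for each $k$. Label the receivers so that $C_1\le\dots\le C_K$.

If the set $S$ of receiver $k$ contained some $l>k$, then \eqref{eq:hom} would give $C_k\ge R_k+R_l\ge(2-o(1))C_k$. So eventually $S\subseteq[1:k]$. Since the layers are independent, $R_k\le I(U_k;Y_k|U_{S\setminus\{k\}})\le I(U_k;Y_k|U^{k-1})$. Therefore
\begin{equation}
I(U_k;Y_k|U^{k-1})/C_k\to1,\qquad k\in[1:K].
\label{eq:full}
\end{equation}

We claim that if \eqref{eq:full} holds and $\P\{X\in D\}\to1$ for a fixed $D\subseteq[1:N]$, then $|D|\ge2^K$. Taking $D=[1:N]$ will finish the proof. The claim is trivial for $K=0$.

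For the induction step, apply Lemma~\ref{lem:stab}(ii) to $U_1\to X\to Y_1$, and pass to a subsequence on which $A$ is fixed. After complementing both $A$ and $B$ if necessary, $D'=D\cap A$ has at most $|D|/2$ elements. The probability of $\{U_1\in B\}$ is bounded away from zero, and $\P\{X\notin D'|U_1\in B\}\to0$. All terms of
\[
\xi(u)=\P\{X\notin D'|U_1=u\}+\sum_{k=2}^K\Bigl(1-\frac{I(U_k;Y_k|U_2^{k-1},U_1=u)}{C_k}\Bigr)
\]
are nonnegative, so \eqref{eq:full} gives $\E[\xi(U_1)|U_1\in B]\to0$. Choose values $u$ with $\xi(u)\to0$ and condition on $U_1=u$. The induction hypothesis, applied to receivers $2,\dots,K$, gives $|D'|\ge2^{K-1}$.
\end{proof}

\section{Discussion}
\label{sec:disc}

Heterogeneous coding can be supplemented by coded time sharing, which is a first layer of rate zero, and by rate splitting, which assigns extra layers to copies of a receiver. Both \eqref{eq:td} and \eqref{eq:sum} survive these changes, and they are the only properties of $\Rhet$ used for Theorem~\ref{thm:main}(b) and Corollary~\ref{cor}. Those results therefore remain true when the heterogeneous scheme alone is given these options.

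For $0<t<h(1/e)$, we have not evaluated $\psi(t)$ in closed form. The Z-channel bound \eqref{eq:psilow} has the correct initial slope and the correct saturation point. Whether it is tight in between is left open.

\appendices

\section{Optimality of the Rate Region in \eqref{eq:het}}
\label{app:ml}

We use the second-moment proof of soft covering, which Cuff~\cite{Cuff} gives for two-layer superposition codebooks.

Suppose that $R_k>0$ and that \eqref{eq:het} fails for every $j\ge k$. Write $Y=Y_k$, and let $j$ be the largest maximizer of $I(V^l;Y)-(R_1+\dots+R_l)$ over $l\in[0:K]$. A maximizer satisfies \eqref{eq:het}, so $j<k$. Since $j$ is the largest one, there is a $\delta>0$ such that
\[
R_{j+1}+\dots+R_l\ge I_l+2\delta\quad\text{for all }l>j,\qquad\text{where }I_l=I(V_{j+1}^l;Y|V^j).
\]

Reveal $M^j$ to the receiver and fix its value. Split the range of $M_k$ into two halves whose sizes differ by at most one. Let $\hat P$ be the law of the output sequence given the codebook and given that $M_k$ lies in a specified half. Then $\hat P(\mathbf y)$ is the average of $p(\mathbf y|\mathbf v^K)$ over the leaves of a tree rooted at $\mathbf v^j$, with at least $e^{n(I_l+2\delta)}/3$ nodes at level $l>j$. Given $\mathbf v^j$, its mean is $Q(\mathbf y)=p(\mathbf y|\mathbf v^j)$.

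Write $\hat P=P'+P''$, where $P'(\mathbf y)$ keeps the term of a leaf exactly when its path satisfies
\[
p(\mathbf y|\mathbf v^l)\le e^{n(I_l+\delta)}Q(\mathbf y)\qquad\text{for all }l>j.
\]
By the law of large numbers, $\E\sum_{\mathbf y}P''(\mathbf y)\to0$.

Now condition on $\mathbf v^j$. Two leaves whose paths share only the root contribute independent terms to $P'(\mathbf y)$. If the last shared node is at level $l>j$, conditioning on the shared path bounds the expected product of their terms by
\[
\E\Bigl[p(\mathbf y|\mathbf V^l)^2\,\mathbf 1\bigl\{p(\mathbf y|\mathbf V^l)\le e^{n(I_l+\delta)}Q(\mathbf y)\bigr\}\Bigr]\le e^{n(I_l+\delta)}Q(\mathbf y)^2.
\]
Such pairs form at most a fraction $3e^{-n(I_l+2\delta)}$ of all ordered pairs. So the conditional variance of $P'(\mathbf y)$ is at most $3Ke^{-n\delta}Q(\mathbf y)^2$, and
\[
\E\|\hat P-Q\|_1\le\sqrt{3Ke^{-n\delta}}+2\E\sum_{\mathbf y}P''(\mathbf y)\to0.
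\]
The law $Q$ is the same for both halves, and each half has probability tending to $1/2$. Every decoder for $M_k$ therefore has average error probability at least $1/2-o(1)$.

\section{Proof of Lemma~\ref{lem:eta}}
\label{app:eta}

For pmfs $P_0$ and $P_1$ on the output alphabet and $z\in(0,1)$, let
\begin{equation}
F(z)=\sum_y\frac{(P_1(y)-P_0(y))^2}{zP_1(y)+(1-z)P_0(y)}=-\frac{d^2}{dz^2}H\bigl(zP_1+(1-z)P_0\bigr).
\label{eq:F}
\end{equation}
Term by term, $zF(z)$ is nondecreasing and $(1-z)F(z)$ is nonincreasing.

For a channel with rows $P_x=p(\cdot|x)$, let $\eta$ be the least constant such that $I(U;Y)\le\eta I(U;X)$ for all $U\to X\to Y$. We use three known facts. First, $\eta$ equals the largest such constant among the binary-input subchannels~\cite[Thm.~1]{OP}. Second, for a binary-input channel with rows $P_0,P_1$, we have $\eta=\sup_{0<\beta<1}\beta(1-\beta)F(\beta)$~\cite[Thm.~3 and App.~B]{PW}. Third~\cite[Eq.~(2)]{OP},
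\begin{equation}
\eta\le\max_{x,x'}\bigl\|\sqrt{P_x}-\sqrt{P_{x'}}\bigr\|_2^2.
\label{eq:hell}
\end{equation}

A subchannel has capacity at most $C$. By the first two facts and symmetry, it suffices to show that $\gamma=\beta(1-\beta)F(\beta)\le eC$ for a binary-input channel and $0<\beta\le1/2$.

Let $\phi(z)$ be the mutual information with input $\mathrm{Bern}(z)$. Since $\phi(0)=\phi(1)=0$ and $\phi''=-F$,
\[
\phi(w)=(1-w)\int_0^wzF(z)\,dz+w\int_w^1(1-z)F(z)\,dz.
\]
The monotonicity properties give $F(z)\ge\gamma/(\beta(1-z))$ for $z\le\beta$ and $F(z)\ge\gamma/((1-\beta)z)$ for $z\ge\beta$. Integrating, for $w\in[\beta,1]$ we obtain
\[
\phi(w)\ge\frac{\gamma}{1-\beta}\Bigl(w\ln\frac1w-(1-w)\mu\Bigr),\qquad
\mu=1+\frac{(1-\beta)\ln(1-\beta)}{\beta}=\sum_{i\ge1}\frac{\beta^i}{i(i+1)}.
\]
Choose $w=e^{\mu-1}<1$. The condition $w\ge\beta$ reads $(1-\beta)\ln(1-\beta)-\beta\ln\beta\ge0$. It holds because the left side is concave on $[0,1/2]$ and vanishes at both ends. Thus
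\[
eC\ge e\phi(w)\ge\gamma\,\frac{e^\mu-e\mu}{1-\beta}.
\]
For $\beta\le1/2$, the series gives
\[
\frac\beta2\le\mu\le\frac\beta2+\frac{\beta^2}6+\frac{\beta^3}{12(1-\beta)}\le\frac\beta2+\frac{\beta^2}4.
\]
Using $e^\mu\ge1+\mu+\mu^2/2$, we conclude that
\[
1-(e^\mu-e\mu)\le\mu\Bigl(e-1-\frac\mu2\Bigr)\le\beta\Bigl(\frac12+\frac\beta4\Bigr)\Bigl(e-1-\frac\beta4\Bigr)\le\frac58\Bigl(e-\frac98\Bigr)\beta<\beta.
\]
Hence $eC\ge\gamma$.

\section{Proof of Lemma~\ref{lem:stab}}
\label{app:stab}

Choose positive numbers $r\to0$ with $I(U;Y)\ge(1-r^4)C$. Then $I(X;Y|U)=I(X;Y)-I(U;Y)\le r^4C$. Let $P_x$ and $P_u$ be the laws of $Y$ given $X=x$ and given $U=u$, and define the metric
\[
d(P,P')=\bigl\|\sqrt P-\sqrt{P'}\bigr\|_2/\sqrt C.
\]
Since $\|\sqrt P-\sqrt{P'}\|_2^2\le D(P\|P')$, we have $\E d(P_X,P_U)^2\le r^4$, and so $\E d(P_X,P_U)\le r^2$.

For each term of the sequence, take any output pmf $P^*$ and set
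\[
A=\{x:d(P_x,P^*)\le\rho\},\qquad B=\{u:d(P_u,P^*)\le\rho\}.
\]
If $\rho$ is uniform on $[r,2r]$, it separates $d(P_x,P^*)$ from $d(P_u,P^*)$ with probability at most $d(P_x,P_u)/r$. We can therefore fix $\rho\in[r,2r]$ such that
\begin{equation}
\P(\{X\in A\}\triangle\{U\in B\})\le r.
\label{eq:agree}
\end{equation}
Put $a=\P\{X\notin A\}$. We first show that, however $P^*$ is chosen,
\begin{equation}
\liminf a\ge1/e.
\label{eq:mass}
\end{equation}

It suffices to consider the terms with $a\le1/e$. Let $J=\mathbf 1\{X\in A\}$. By \eqref{eq:hell}, the channel restricted to $A$ has $\eta\le16r^2C$. Since $J$ is a function of $X$,
\begin{align*}
(1-a)I(X;Y|J=1)&=(1-a)\bigl[I(U;Y|J=1)+I(X;Y|U,J=1)\bigr]\\
&\le16r^2C\,I(U;X|J)+I(X;Y|U,J)\\
&\le16r^2C\,I(U;X)+r^4C=o(C).
\end{align*}
Let $\tilde X$ be $X$ with the letters of $A$ merged into one. The rows of $p(y|\tilde x)$ are mixtures of rows of $p(y|x)$, so this channel has capacity at most $C$. Moreover,
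\begin{equation}
I(\tilde X;Y)=I(X;Y)-(1-a)I(X;Y|J=1)\ge(1-o(1))C.
\label{eq:merged}
\end{equation}
In particular, eventually $a>0$.

Let $\phi(z)$ be the mutual information across $p(y|\tilde x)$ when the merged letter has probability $1-z$ and the other letters keep their relative probabilities. Then $\phi(0)=0$ and $\phi(a)=I(\tilde X;Y)$. Also $\phi''=-F$, where $F$ is given by \eqref{eq:F} with $P_0$ and $P_1$ the laws of $Y$ given $X\in A$ and given $X\notin A$. Put
\[
\kappa=\frac{\phi(a)}{a\ln(1/a)},\qquad\Delta(z)=\phi(z)-\kappa z\ln(1/z).
\]
The function $z\Delta''(z)=\kappa-zF(z)$ is nonincreasing. So for some $z_0\in[0,1]$, $\Delta$ is convex on $[0,z_0]$ and concave on $[z_0,1]$. We have $\Delta(0)=\Delta(a)=0$ and $\Delta(1)\ge0$. Convexity gives $\Delta\ge0$ on $[a,\max\{a,z_0\}]$, and concavity then gives $\Delta\ge0$ on the rest of $[a,1]$. Hence $C\ge\phi(1/e)\ge\kappa/e$, that is,
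\[
I(\tilde X;Y)\le e\,a\ln(1/a)\,C.
\]
With \eqref{eq:merged}, this forces $a\to1/e$ along the terms considered, and proves \eqref{eq:mass}.

For (ii), take $P^*=P_x$ for a most probable letter $x$. Then $1/|\Xc|\le\P\{X\in A\}\le1-1/e+o(1)$, and \eqref{eq:agree} completes the proof.

For (i), divide the terms of the sequence into two kinds.
\begin{itemize}
\item Suppose that $\P\{d(P_X,P_u)\le r\}\ge1/2$ for some $u$. Take $P^*=P_u$, so that $1/e-o(1)\le a\le1/2$. Fano's inequality and \eqref{eq:agree} give
\[
I(U;X)\ge I(U;J)\ge h(a)-h(r)\ge h(1/e)-o(1).
\]
\item Otherwise, the set $\{(u,x):d(P_x,P_u)\le r\}$ has probability less than $1/2$ under $p(u)p(x)$. By Markov's inequality, it has probability at least $1-r$ under $p(u,x)$. Data processing for relative entropy gives $I(U;X)\ge\ln2-o(1)$.
\end{itemize}
Since $\ln2>h(1/e)$, this proves (i).

\end{document}
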